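\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf Coordinated Vehicle Platooning with Safety Headways: Conditions for the Optimality of Threshold Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiong, Sha and Jin proved that a threshold policy is optimal for forming platoons at a highway junction under renewal arrivals and discounted concave rewards. Their model lets vehicles pass the junction with no separation. We require a headway $h_0\ge0$ within a platoon and at least $h_1\ge h_0$ between platoons. If vehicles can arrive less than $h_0$ apart, we also assume that the delay cost grows at most polynomially. We prove that a two-parameter threshold policy is optimal in two cases: for any inter-arrival law if $h_1-h_0$ satisfies an explicit bound, and for any $h_1$ if the inter-arrival time has a convex density beyond $h_0$. The first case contains the original theorem. The second is an exact characterization, since no other arrival law makes threshold policies optimal for all $h_1$, rewards and discount factors. For differentiable, strictly concave rewards with slope bounded above, we also find the exact range of $h_1-h_0$ in which threshold policies are optimal for all inter-arrival laws on $[h_0,\infty)$. Without these conditions, even the decision to merge may have no threshold. For Poisson arrivals and differentiable rewards, an optimal policy is determined by the unique root of a monotone scalar equation.
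\end{abstract}

\noindent{\bf Index terms}: Vehicle platooning, safety headway, dynamic programming, minimum order quantity.

\section{Introduction}

Connected and autonomous vehicles save fuel by travelling in platoons, but forming a platoon takes speed changes that cost fuel and time \cite{baz}. Xiong, Sha and Jin \cite{xsj} modeled this trade-off at a highway junction as a Markov decision process (MDP). Their main theorem says that, for any renewal arrival process, two numbers describe an optimal policy. A vehicle merges if its predicted headway is at most a threshold, and otherwise it travels at a fixed speed. This policy has since been used for coordination in networks \cite{xwsj}. The theorem assumes that the headway within a platoon is zero and that a new platoon may follow the previous one arbitrarily closely. The simulations do not: \cite{xsj} adds a reaction time of $2.3$ s to each merge, and \cite{xwsj} uses headways of $0.5$ s within platoons and $7.5$ s for platoon leaders.

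In this paper, we put both headways into the MDP and determine when the theorem survives. Each headway raises a difficulty. With a headway $h_0>0$ within platoons, closely spaced arrivals must queue, so the state can move in both directions. With a larger headway $h_1$ between platoons, the set of feasible actions has a hole of width $\delta=h_1-h_0$.

The closest earlier work is in inventory theory. After a change of sign, the model of \cite{xsj} is an inventory problem with a fixed ordering cost, and its threshold policy is the $(s,S)$ policy of Scarf \cite{scarf}, Iglehart \cite{igle} and Veinott \cite{vein}. Scarf's argument does not depend on the sign of demand, so we regard the case $\delta=0$ as essentially classical. A positive $\delta$ is a \emph{minimum order quantity}. For that problem, with linear ordering costs and a finite horizon, Zhao and Katehakis \cite{zk} characterized the optimal policy outside an interval of states and gave examples of its complexity. Zhou et al.\ \cite{zzk} studied, as a heuristic, the two-parameter policy that we use here. Perera et al.\ \cite{pjn} allowed general ordering costs under continuous review with unit demands, and Xu et al.\ \cite{xyz} treated discontinuous setup costs in continuous time. Porteus \cite{port} used a shape condition on the demand density to handle concave ordering costs, a class that excludes minimum order quantities. Rossi et al.\ \cite{rct} showed that a \emph{maximum} order quantity can disconnect the ordering region. We know of no earlier characterization of the distributions for which the policy of \cite{zzk} is optimal.

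Our main result (Theorem~\ref{thm:main}) gives two conditions, each of which makes a threshold policy optimal. The first bounds $\delta$ and allows any arrival law. It is a short step from the case $\delta=0$, and it contains the theorem of \cite{xsj}. The second is the principal contribution. It allows every $\delta$, provided that the inter-arrival time has a convex density beyond $h_0$. Theorem~\ref{thm:sharp} gives converses: the second condition is the weakest that involves the arrival law alone, and the first is exact for a class of smooth rewards when it must serve all laws on $[h_0,\infty)$. For Poisson arrivals and differentiable rewards, Theorem~\ref{thm:poisson} replaces the three equations of \cite[Theorem 2]{xsj} with one monotone equation, valid for all headways.

The proof uses two known tools. One is the monotone case of optimal stopping \cite{crs}. The other is the use of ladder variables to solve threshold problems, as in \cite{ns,cs}. The new step is a contraction argument on the distance between the value function and its concave majorant.

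Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} proves the main theorem and Section~\ref{sec:sharp} its converses. Section~\ref{sec:poisson} treats Poisson arrivals, and Section~\ref{sec:end} lists open questions.

\section{Modeling and Formulation}\label{sec:model}

In this section, we add headways to the model of \cite{xsj} and define the quantities that appear in the main theorem. We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$.

\subsection{Modeling}

Vehicle $k$ enters a coordinating zone at time $T_k$. The inter-arrival times $X_k=T_k-T_{k-1}$ are independent copies of a random variable $X\ge0$. On entry, the vehicle is assigned a time reduction $A_k<t_0$ relative to the nominal travel time $t_0$. Its headway at the junction is then $X_k+A_{k-1}-A_k$.

Fix $0\le h_0\le h_1$, and put $\delta=h_1-h_0$, $Y=X-h_0$ and $Y_k=X_k-h_0$. The state is the time reduction that would give a headway of exactly $h_0$:
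\[
S_k=A_{k-1}+Y_k .
\]
In state $s$, the vehicle may \emph{merge}, which means $a=s$. Or it may \emph{lead} a new platoon at a headway of at least $h_1$, which means $a\le s-\delta$. Leading earns $H(a)$ and merging earns $H(a)+K$, where $K$ is the value of the fuel saved by platooning.

\subsection{MDP with safety headways}

The coordinator maximizes the expected total reward, discounted by $\gamma$ per vehicle. A policy is \emph{optimal} if it does so from every initial state $s\in\R$, among all history-dependent policies. The following assumption holds throughout.

\begin{asm}\label{asm}
We have $K>0$, $0<\gamma<1$ and $0<t_0\le\infty$, and:
\begin{enumerate}
\item $H$ is finite and concave on $(-\infty,t_0)$ and tends to $-\infty$ at both ends;
\item if $\mathbb P(X<h_0)>0$, then $|H(a)|$ grows at most polynomially as $a\to-\infty$.
\end{enumerate}
\end{asm}

Here $t_0=\infty$ means that time reductions have no upper bound. For $h_0=h_1=0$, the second item is void and we recover the model of \cite{xsj}. The fuel and time reward of that paper has the form
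\begin{equation}\label{eq:fuel}
H(a)=w_1a-w\big[t_0^2/(t_0-a)^2-1\big],\qquad w_1,w>0,
\end{equation}
and satisfies both items.

We set $H=-\infty$ on $[t_0,\infty)$ and let $c_0$ be the smallest maximizer of $H$. Adding a constant to all rewards changes no decision. We therefore take $H(c_0)=0$, and let merging earn $H(a)$ and leading earn $H(a)-K$. All rewards are then nonpositive.

\begin{dfn}
The \emph{threshold policy} with real parameters $\theta,c$ is
\begin{equation}\label{eq:policy}
\mu_{\theta,c}(s)=\begin{cases}
\text{merge, } a=s & s\le\theta,\\
\text{lead, } a=\min\{c,\,s-\delta\} & s>\theta.
\end{cases}
\end{equation}
\end{dfn}

\subsection{Bunches of arrivals}

Let $W_0=0$ and $W_n=Y_1+\dots+Y_n$. Define
\[
\tau=\inf\{n\ge1:W_n>0\},\qquad \sigma=\inf\{n\ge1:W_n\le0\}.
\]
A vehicle and its next $\tau-1$ followers form a \emph{bunch}: these followers can all join it without using a larger time reduction than it does. With $\gamma^\infty=0$, put
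\[
Pu(a)=\gamma\E u(a+Y),\quad P_+u(a)=\E[\gamma^\tau u(a+W_\tau)],\quad P_-u(a)=\E[\gamma^\sigma u(a+W_\sigma)].
\]
The kernel of $P_+$ lies on $(0,\infty)$ and has mass $\beta=\E\gamma^\tau\le\gamma$. The kernel of $P_-$ lies on $[-h_0,0]$. The Wiener--Hopf factorization and the duality lemma for random walks \cite[Chapters XII and XVIII]{feller} give the following identities between finite convolution kernels:
\begin{equation}\label{eq:wh}
I-P=(I-P_-)(I-P_+),\qquad \sum_{j\ge0}P_-^ju(a)=\E\sum_{0\le n<\tau}\gamma^nu(a+W_n).
\end{equation}
The \emph{bunch reward} is
\[
\hat H(a)=\E\sum_{0\le n<\tau}\gamma^nH(a+W_n).
\]
For $n<\tau$ we have $-nh_0\le W_n\le0$, and $W_n=0$ if $X\ge h_0$ almost surely. Hence $\hat H$ is finite and concave on $(-\infty,t_0)$, where $(I-P_-)\hat H=H$. Since $\hat H\le H$, it tends to $-\infty$ at both ends. Let $\hat c$ be its smallest maximizer.

If $X\ge h_0$ almost surely, put $\alpha=\gamma\,\mathbb P(X=h_0)$. Then
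\begin{equation}\label{eq:onesided}
P_-=\alpha I,\qquad \hat H=\frac{H}{1-\alpha},\qquad 1-\beta=\frac{1-\gamma}{1-\alpha}.
\end{equation}

\section{Optimal Policy under Safety Headways}\label{sec:main}

In this section, we prove the main result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{asm}, a threshold policy $\mu_{\theta,c}$ with $c<\theta<t_0$ is optimal if either of the following holds:
\begin{enumerate}
\item[(i)] $\hat H(\hat c)-\hat H(\hat c+\delta)\le(1-\beta)K$;
\item[(ii)] the law of $X$, restricted to $(h_0,\infty)$, has a convex density.
\end{enumerate}
In case (i) one can take $\theta\ge c+\delta$, so that every leader uses the time reduction $c$. If $X\ge h_0$ almost surely, then (i) is equivalent to
\begin{equation}\label{eq:gap}
H(c_0)-H(c_0+\delta)\le(1-\gamma)K .
\end{equation}
\end{thm}

In words, a vehicle merges when it is close enough to the platoon ahead. Otherwise it travels at a fixed speed, slowing further only as much as the safety headway requires.

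Condition (i) always holds when $\delta=0$, so the case $h_0=h_1=0$ is Theorem 1 of \cite{xsj}. Condition (ii) restricts neither $\delta$ nor the law of $X$ on $[0,h_0]$. It covers Poisson arrivals, mixtures of exponentials, and gamma and Weibull laws with shape at most one. It also covers Cowan's bunched exponential law \cite{cowan} with minimum headway at most $h_0$.

The equivalence with \eqref{eq:gap} follows from \eqref{eq:onesided}. For the rest, we first pass to a reduced problem with one decision per bunch. We then treat (i) in Proposition~\ref{prp:small} and (ii) in Proposition~\ref{prp:convex}.

\subsection{Reduction to one decision per bunch}

Consider the Bellman equation
\begin{equation}\label{eq:bellman}
V=\max\{J,R\},\quad\text{where}\quad J=\Phi+QV,\quad M(a)=\max_{b\le a}J(b),\quad R(s)=M(s-\delta)-K.
\end{equation}
Here $J$ is the value of merging and $R$ is the value of leading. The \emph{original} equation has $(\Phi,Q)=(H,P)$, and the \emph{reduced} equation has $(\Phi,Q)=(\hat H,P_+)$. Any solution satisfies $J\le V\le M$. Define
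\[
B(s)=\sum_{n\ge0}\gamma^n\,\E H\big((s+W_n)\wedge c_0\big).
\]
This function is finite, concave, nondecreasing and nonpositive. Since $A_k\le S_k$ for all $k$, no policy earns more than $B(s)$ from state $s$. Let $\mathcal V$ be the set of continuous $V:\R\to\R$ with $V-B$ bounded. It is complete in the uniform distance.

\begin{lmm}\label{lmm:bellman}
For either equation, the map $\mathcal T:V\mapsto\max\{J,R\}$ is a $\gamma$-contraction of $\mathcal V$. Its fixed point satisfies
\begin{equation}\label{eq:bound}
0\le B-V\le \frac{K-B(c_0-\delta)}{1-\gamma}.
\end{equation}
The fixed point of the original equation is the optimal value. A stationary policy is optimal if and only if it attains the maximum in that equation at every state.
\end{lmm}

\begin{proof}
Each $V\in\mathcal V$ is bounded above, and is bounded on every half-line $[a,\infty)$. So $QV$ is continuous and bounded above, and $J$ is continuous on $(-\infty,t_0)$ and tends to $-\infty$ at both ends. Hence $M$ and $\mathcal TV$ are finite and continuous. The map $\mathcal T$ is monotone and shrinks uniform distances by a factor of at most $\gamma$.

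Splitting the sum that defines $B$ at time $1$ or at time $\tau$ gives $\Phi+QB\le B$, with equality on $(-\infty,c_0]$. As $B$ is nondecreasing, $\mathcal TB\le B$, with equality on $(-\infty,c_0]$. Elsewhere $\mathcal TB\ge B(c_0-\delta)-K$. Thus $\mathcal T$ maps $\mathcal V$ into itself, and iterating from $B$ gives \eqref{eq:bound}.

Let $V$ solve the original equation, and let $r_k\le0$ be the rewards of any policy. Then
\[
V(s)\ge \E\sum_{k=1}^n\gamma^{k-1}r_k+\gamma^n\E V(S_{n+1})
\ge \E\sum_{k=1}^\infty\gamma^{k-1}r_k-\gamma^n\sup(B-V),
\]
because $B(S_{n+1})$ bounds the expected remaining reward. So no policy earns more than $V$. For a policy that attains the maximum, the first inequality is an equality, and $V\le0$ shows that it earns at least $V$. A Borel policy of this kind exists, since the smallest maximizer of $J$ on $(-\infty,s-\delta]$ is monotone in $s$. Conversely, an optimal stationary policy has value $V$, so conditioning on its first step shows that it attains the maximum.
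\end{proof}

From now on, $V,J,M,R$ denote the solution of the reduced equation, and $V^*,J^*,M^*,R^*$ that of the original one. Put
\begin{equation}\label{eq:phi}
N=M-P_+M,\qquad \varphi(s)=\hat H(s)+(1-\beta)K-N(s-\delta).
\end{equation}
Then $\varphi=\hat H+P_+R-R$ is the gain from postponing a new platoon by one bunch. Since $V=R+(J-R)^+$,
\begin{equation}\label{eq:onestep}
J-R=\varphi+P_+(J-R)^+ .
\end{equation}

\begin{lmm}\label{lmm:stop}
(a) For all $a$, $N(a)\le\hat H(a\wedge\hat c)$. On $(-\infty,\hat c]$ we have $\varphi>0$ and $V=J$.

(b) Suppose that $N$ is nondecreasing on $[\hat c-\delta,\infty)$. Then $\{\varphi\ge0\}=(-\infty,\theta]$ for some $\theta\in(\hat c,t_0)$. Moreover, $V=J$ on $(-\infty,\theta]$, $V=R$ on $[\theta,\infty)$, and $V-J$ is nondecreasing.
\end{lmm}

\begin{proof}
(a) Choose $b\le a$ with $M(a)=J(b)$. Since $V\le M$ and $M$ is nondecreasing,
\[
M(a)=\hat H(b)+P_+V(b)\le\hat H(a\wedge\hat c)+P_+M(a).
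\]
For $s\le\hat c$ this gives $\varphi(s)\ge(1-\beta)K>0$, so $J(s)>R(s)$ by \eqref{eq:onestep}.

(b) On $[\hat c,t_0)$, the function $\varphi$ is continuous and nonincreasing and tends to $-\infty$. With (a), this gives $\theta$, and $\varphi(\theta)=0$. For $s\le\theta$, \eqref{eq:onestep} gives $J\ge R$. On $[\theta,\infty)$, the bounded function $(J-R)^+$ satisfies $(J-R)^+\le P_+(J-R)^+$. As $P_+$ moves to the right and has mass $\beta<1$, this function vanishes there. Thus $V-J$ equals $0$ up to $\theta$ and $-\varphi$ beyond $\theta$.
\end{proof}

\begin{lmm}\label{lmm:lift}
Suppose that $V-J$ is nondecreasing, or that $X\ge h_0$ almost surely. Then $V^*=V$ and $M^*=M$, and every action that attains the maximum in the reduced equation attains it in the original one. In the second case, $J^*=\alpha V+(1-\alpha)J$.
\end{lmm}

\begin{proof}
On $(-\infty,t_0)$, put $e=V-J=(I-P_+)V-\hat H\ge0$. Let $\tilde J=H+PV$. By \eqref{eq:wh},
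\[
V-\tilde J=(I-P_-)e .
\]
Either hypothesis gives $0\le P_-e\le e$, so $J\le\tilde J\le V\le M$. These inequalities also hold on $[t_0,\infty)$, where $J=\tilde J=-\infty$. It follows that $\max_{b\le a}\tilde J(b)=M(a)$ and $\max\{\tilde J,R\}=V$. Thus $V$ solves the original equation and $J^*=\tilde J$. The same inequalities give the claim about actions. The last formula follows from $P_-=\alpha I$.
\end{proof}

\subsection{General arrivals and bounded gaps}

\begin{prp}\label{prp:small}
Under condition (i), a threshold policy with $c<\theta<t_0$ and $\theta\ge c+\delta$ is optimal.
\end{prp}

\begin{proof}
We first solve the reduced equation with the gap set to zero, using the monotonicity argument of \cite{vein,xsj}. The functions in $\mathcal V$ that are nonincreasing on $[\hat c,\infty)$ form a closed set containing $B(\cdot\wedge\hat c)$. For such a function, $J$ is nonincreasing and $M$ is constant on $[\hat c,\infty)$. So $\mathcal T$ preserves the set, and the fixed point belongs to it.

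Hence $J$ has a maximizer $c\le\hat c$, and $M$ and $N$ are constant on $[c,\infty)$. By Lemmas~\ref{lmm:bellman}--\ref{lmm:lift}, there is $\theta\in(\hat c,t_0)$ such that merging for $s\le\theta$ and leading with $c$ for $s>\theta$ is optimal when the gap is zero.

For this zero-gap problem, Lemma~\ref{lmm:stop}(a) and condition (i) give
\[
\varphi(\hat c+\delta)\ge\hat H(\hat c+\delta)+(1-\beta)K-\hat H(\hat c)\ge0 .
\]
So $\theta\ge c+\delta$, and the policy is feasible with gap $\delta$. A larger gap only removes policies, so it remains optimal.
\end{proof}

\subsection{Convex densities and arbitrary gaps}

\begin{prp}\label{prp:convex}
Under condition (ii), let $c$ be any maximizer of $J$. Then $N$ is nondecreasing, and $\mu_{\theta,c}$ is optimal for $\theta=\max\{s:\varphi(s)\ge0\}$. Moreover, $c<\theta<t_0$.
\end{prp}

Put $Z=J(c)=V(c)=\max V$, and split the value function at $c$:
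\[
V=\bar V-D,\qquad \bar V(s)=V(s\wedge c).
\]
The function $D$ is bounded and nonnegative, and it vanishes on $(-\infty,c]$. The first lemma uses nothing else about its shape.

\begin{lmm}\label{lmm:kernel}
Under condition (ii), $P_+D$ is convex on $(-\infty,c]$.
\end{lmm}

\begin{proof}
Let $f$ be the convex density on $(h_0,\infty)$. Being integrable and nonnegative, it is nonincreasing. Decomposing according to the step that first takes $W_n$ above zero shows that $P_+$ has the density
\[
g(x)=\E\sum_{0\le n<\tau}\gamma^{n+1}f(h_0+x-W_n),\qquad x>0.
\]
Since $W_n\le0$ for $n<\tau$, the function $g$ is finite and convex. For $a\le c$, we have $P_+D(a)=\int_c^\infty D(z)g(z-a)\,dz$, which is a nonnegative mixture of convex functions of $a$.
\end{proof}

\begin{lmm}\label{lmm:concave}
Under condition (ii), $J=V=M$ on $(-\infty,c]$, and $M=\bar V$ is concave on $\R$.
\end{lmm}

\begin{proof}
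Let $U$ be the least concave majorant of $\bar V$, and let $d=\sup(U-\bar V)$. Then $d<\infty$, because $\bar V-B$ is bounded and $B$ is concave. On $(-\infty,c]$, define
\[
C=\hat H+P_+U-P_+D=J+P_+(U-\bar V).
\]
By Lemma~\ref{lmm:kernel}, $C$ is concave. Also $J\le C\le J+\beta d$.

The concave function $\min\{C,Z\}$ attains its maximum $Z$ at the right endpoint $c$, so it is nondecreasing. Therefore
\[
\tilde C(s)=\min\{C(s\wedge c),Z\}
\]
is concave and nondecreasing on $\R$. It dominates $J$, and hence also the running maximum $M$. Thus
\begin{equation}\label{eq:sandwich}
J\le V\le M\le\tilde C\le J+\beta d\qquad\text{on }(-\infty,c],
\end{equation}
while $\tilde C=\bar V=M=Z$ on $[c,\infty)$. So $\tilde C$ is a concave majorant of $\bar V$, and $U\le\tilde C\le\bar V+\beta d$. This gives $d\le\beta d$, so $d=0$. The lemma now follows from \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:convex}]
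By Lemma~\ref{lmm:concave}, $M=\hat H+P_+M-P_+D$ on $(-\infty,c]$. Hence
\begin{equation}\label{eq:N}
N=\hat H-P_+D\ \text{ on }(-\infty,c],\qquad N=(1-\beta)Z\ \text{ on }[c,\infty).
\end{equation}
Since $M$ is nondecreasing, $N\le(1-\beta)M\le N(c)$. By Lemma~\ref{lmm:kernel}, $N$ is concave on $(-\infty,c]$. It is maximal at $c$, so it is nondecreasing on $\R$, and Lemma~\ref{lmm:stop}(b) applies.

Lemma~\ref{lmm:concave} also gives $R(s)=J(\min\{c,s-\delta\})-K$. Thus $\mu_{\theta,c}$ attains the maximum in the reduced equation, and it is optimal by Lemmas~\ref{lmm:lift} and~\ref{lmm:bellman}. Finally, $J(c)-R(c)\ge K>0$ implies $c<\theta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Limits of the Threshold Structure}\label{sec:sharp}

In this section, we show what happens when the conditions of Theorem~\ref{thm:main} fail.

\begin{thm}\label{thm:sharp}
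Among instances that satisfy Assumption~\ref{asm}, the following hold.
\begin{enumerate}
\item[(a)] Fix $h_0,\delta,K,\gamma$ and a differentiable, strictly concave $H$ with $H'$ bounded above. Then every law of $X$ on $[h_0,\infty)$ admits an optimal threshold policy if and only if \eqref{eq:gap} holds.
\item[(b)] Fix $h_0$ and the law of $X$. Then every choice of $\delta,H,K,\gamma$ admits an optimal threshold policy if and only if the law has a convex density on $(h_0,\infty)$.
\item[(c)] There is an instance with states $s'<s''$ such that every optimal stationary policy leads at $s'$ and merges at $s''$.
\end{enumerate}
\end{thm}

Part (a) applies to the reward \eqref{eq:fuel}. Parts (a) and (b) concern whole families of instances, and we do not claim that either condition is necessary in a single instance. In particular, the proof of (b) uses a large gap and a small discount factor.

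The ``if'' statements follow from Theorem~\ref{thm:main}. Both converses use the following test.

\begin{lmm}\label{lmm:test}
Let $a_1<a_2$. Suppose that $J^*(a_1)>J^*(a_2)$, that all maximizers of $J^*$ exceed $a_2$, and that merging is infeasible or suboptimal at $a_2+\delta$. Then no threshold policy is optimal.
\end{lmm}

\begin{proof}
If $\mu_{\theta,c}$ is optimal, then Lemma~\ref{lmm:bellman} applied at large states shows that $c$ maximizes $J^*$. So $c>a_2$. At state $a_2+\delta$, the policy either merges or leads with $a_2$. The first choice is excluded, and the second is worse than leading with $a_1$.
\end{proof}

\subsection{Necessity of the bound on the gap}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Translate so that $c_0=0$, and suppose that \eqref{eq:gap} fails. Put
\[
\rho(s)=H((s-\delta)\wedge0)-(1-\gamma)K.
\]
The function $H-\rho$ is positive at $0$, strictly decreasing on $[0,t_0)$, and negative at $\delta$. It therefore has a zero $u\in(0,\delta\wedge t_0)$. Choose $\eta>0$ with $[u-3\eta,u+3\eta]\subset(0,\delta\wedge t_0)$.

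For $b\in[u-2\eta,u+2\eta]$, let $Y=b$ with probability $p$ and $Y=0$ otherwise. After multiplication by $1-\alpha$, the reduced equation reads
\[
V_b=\max\{J_b,R_b\},\quad J_b(a)=H(a)+\beta V_b(a+b),\quad R_b(s)=\max_{a\le s-\delta}J_b(a)-(1-\alpha)K.
\]
For fixed $p$, these functions are jointly continuous in $b$ and the state wherever they are finite. Indeed, the iterates in Lemma~\ref{lmm:bellman} are jointly continuous and converge uniformly.

Let $L=\sup H'$. The property that $V_b(s)-Ls/(1-\beta)$ is nonincreasing holds for the starting function $(1-\alpha)B$ and is preserved by the iteration. So it holds at the fixed point.

As $p\to0$, we have $\beta\to0$ and $\alpha\to\gamma$. By \eqref{eq:bound}, $V_b$ is nonpositive and is bounded on each half-line $[a,\infty)$, uniformly in $p$ and $b$. Thus $J_b\le H$, $J_b\to H$ uniformly on each $[a,t_0)$, and $R_b\to\rho$ uniformly on $[0,\infty)$. We can therefore fix $p>0$ and $\zeta>0$ such that, for all $b$ in the range:
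\begin{enumerate}
\item all maximizers of $J_b$ lie in $[-\eta,\eta]$;
\item $J_b>R_b$ on $[u-3\eta,u-\eta]$, and $J_b<R_b$ on $[u+\eta,\infty)$;
\item $J_b(s)+\zeta s$ is nonincreasing on $[u-3\eta,u+3\eta]$.
\end{enumerate}

On $[-\eta,\eta]$, write $J_b=\max\{F_b,G_b\}$, where
\[
F_b(a)=H(a)+\beta J_b(a+b),\qquad G_b(a)=H(a)+\beta R_b(a+b).
\]
The function $G_b$ is strictly increasing on $[-\eta,0]$. Since $H'$ is continuous and $H'(0)=0$, item 3 gives $\xi\in(0,\eta)$ such that $F_b$ is strictly decreasing on $[-\xi,\eta]$.

By item 2, the continuous function $b\mapsto\max F_b-\max G_b$ is positive at $u-2\eta$ and negative at $u+2\eta$. Let $b^*$ be its largest zero. Let $a_1\le-\xi$ maximize $F_{b^*}$, and put $a_2=-\xi/2$. The point $a_2$ maximizes neither $F_{b^*}$ nor $G_{b^*}$, so $J_{b^*}(a_1)>J_{b^*}(a_2)$.

Take $b$ slightly larger than $b^*$. Then $J_b(a_1)>J_b(a_2)$ still holds. Every maximizer of $J_b$ now maximizes $G_b$, and so is at least $0$. Also $a_2+\delta>u+\eta$, so $J_b<V_b$ at $a_2+\delta$.

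By Lemmas~\ref{lmm:lift} and~\ref{lmm:stop}(a), $J^*=\alpha V+(1-\alpha)J$ equals $J$ on $(-\infty,0]$. It has the same maximizers as $J$, and it is below $V^*$ wherever $J<V$. Hence Lemma~\ref{lmm:test} applies.
\end{proof}

\subsection{Necessity of a convex density}

The idea is to give the value function a narrow dip. One step earlier, the dip produces a smoothed copy of the arrival law in $J^*$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Suppose that $Y$ has no convex density on $(0,\infty)$. For $\eta>0$, let
\[
\Lambda(s)=(\eta-|s|)^+,\qquad \psi(a)=-\E\Lambda(a+Y).
\]
The function $\psi$ is $1$-Lipschitz, and $x\mapsto-\psi(-x)/\eta^2$ is the law of $Y$ smoothed by a triangular kernel. If $\psi$ were concave on $(-\infty,-\eta)$ for every $\eta$, then letting $\eta\to0$ would show that this law has a nonnegative second distributional derivative on $(0,\infty)$. It would then have a convex density there.

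So for some $\eta$, there is a chord $\ell$ of $\psi$ within $(-\infty,-\eta)$ and a point $a_2$ between its ends with $\psi(a_2)<\ell(a_2)$. Let $(a_1,a_3)$ be the component of $\{\psi<\ell\}$ that contains $a_2$, so that $a_3<-\eta$. Extend $\ell$ affinely; its slope lies in $[-1,1]$. Put
\[
q(a)=-\ell(a)+\varepsilon(a-a_1)-2(a_1-a)^+,\qquad \chi=q+\psi.
\]
For a small fixed $\varepsilon>0$,
\begin{equation}\label{eq:chi}
\chi(a_2)<0=\chi(a_1),\qquad \sup_{a\le a_2}\chi(a)\le\varepsilon(a_2-a_1)<\chi(a_3).
\end{equation}

Fix any finite $t_0>0$ and any $\delta\ge t_0+h_0+\eta-a_1$. The function $q$ is concave, Lipschitz and bounded above on $(-\infty,t_0)$. Take $K=\gamma$ and $H=H_0+\gamma q$, where
\[
H_0(a)=-(\eta-\delta-a)^+-(a+\eta)^+-\frac{(a^+)^2}{t_0-a}.
\]
Assumption~\ref{asm} holds. We omit the normalization $\max H=0$, which would only shift $V^*$ and $J^*$ by a constant.

Every feasible action $a$ at state $s$ satisfies $H_0(a)\le-\Lambda(s)$. Indeed, $H_0\le0$, merging gives at most $-(\eta+s)$, and leading gives at most $-(\eta-s)$. For $s\ge\eta-\delta$, the policy $\mu_{0,-\eta}$ attains this bound. Started from such a state, its $k$th action lies in $[-\delta-kh_0,0]$, so its $k$th reward is $O(k)$. Hence, as $\gamma\to0$,
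\[
V^*\le-\Lambda+O(\gamma)\ \text{ on }\R,\qquad V^*\ge-\Lambda-O(\gamma)\ \text{ on }[\eta-\delta,\infty),
\]
uniformly in the state. On $[a_1,a_3]$ we have $H_0=0$ and $a+Y\ge\eta-\delta$. Therefore
\[
J^*\le\gamma\chi+O(\gamma^2)\ \text{ on }(-\infty,t_0),\qquad J^*=\gamma\chi+O(\gamma^2)\ \text{ on }[a_1,a_3].
\]
For small $\gamma$, \eqref{eq:chi} gives $J^*(a_1)>J^*(a_2)$ and $J^*(a_3)>\sup_{a\le a_2}J^*(a)$. Merging is infeasible at $a_2+\delta>t_0$, so Lemma~\ref{lmm:test} applies.
\end{proof}

\subsection{Merging without a threshold}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
Take $t_0=\infty$, $H(a)=\min\{a,-4a\}/10$, $K=32$, $\gamma=0.95$ and $\delta\in[12,14]$. Let $Y=\varepsilon$ with probability $18/19$ and $Y=20$ otherwise, so that
\[
Pu(a)=0.9\,u(a+\varepsilon)+0.05\,u(a+20).
\]
Write $\Delta=J^*-R^*$. We seek $s'<s''$ with $\Delta(s')<0<\Delta(s'')$.

\emph{Step 1: the case $\varepsilon=0$.} Here $\alpha=0.9$ and $J(a)=\min\{a,-4a\}+V(a+20)/2$. We claim that
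\[
V(s)=\begin{cases}\max\{-4s-32,\ -68,\ -64-(\delta-s)^+\}& s\ge0,\\ s+V(s+20)/2& s<0.\end{cases}
\]
For this candidate, $J(a)=\min\{a,-4a\}-32$ when $a\ge-6$. When $a\le-6$ we have $J(a)\le-36$, with equality at $-20$. So $M(a)=\max\{-36,(a\wedge0)-32\}$ for $a\ge-20$, and \eqref{eq:bellman} holds for $s\ge0$.

The candidate thus solves the reduced equation with merging imposed on $s<0$. By Lemma~\ref{lmm:stop}(a), so does the true solution. Their difference is bounded, and the modified equation is again a contraction, so they coincide.

By Lemma~\ref{lmm:lift}, $\Delta=0.9(J-R)^++0.1(J-R)$. Hence $\Delta\ge27$ on $[-5,0]$ and $\Delta\le-0.2$ on $[9.5,\infty)$. If $\delta=12$, then $\Delta(8.5)=1.5$.

\emph{Step 2: small $\varepsilon>0$.} Since $0.4+0.95\cdot8=8$, the original Bellman operator preserves $8$-Lipschitz functions. So $V^*$, $J^*$ and $M^*$ are $8$-Lipschitz. By contraction, they and $\Delta$ depend Lipschitz continuously on $(\varepsilon,\delta)$ in the uniform distance. For small $\varepsilon$, the signs found in Step 1 persist, and $\Delta(8.5)>1$ when $\delta=12$. In particular,
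\[
J^*(a)=a/10+0.9\,J^*(a+\varepsilon)+0.05\,R^*(a+20),\qquad -5\le a\le-\varepsilon.
\]
Iterate this $n=\lfloor1/\varepsilon\rfloor$ times and use that $R^*$ is nondecreasing. For $-5\le a<a'\le-2$ and small $\varepsilon$, we get
\[
J^*(a')-J^*(a)\ge(1-9\cdot0.9^n)(a'-a)\ge(a'-a)/2 .
\]
Comparison with Step 1 now gives a unique $y\in(-4.5,-3.5)$ with $J^*(y)=M^*(-5)$. It depends continuously on $\delta$. The function $M^*$ is constant on $[-5,y]$ and equals $J^*$ on $[y,-2]$.

\emph{Step 3: choice of $\delta$.} Fix such an $\varepsilon$. Put $s_1=y+\delta$ and $s'=s_1-\varepsilon$, so that $R^*(s')=R^*(s_1)$. The function $\varphi^*=H+PR^*-R^*$ satisfies $\Delta=\varphi^*+P\Delta^+$ and
\[
\varphi^*(s_1)-\varphi^*(s')\ge-0.4\,\varepsilon+0.9\,[M^*(y+\varepsilon)-M^*(y)]\ge0.05\,\varepsilon .
\]
The quantity $m=\sup_{s\ge s_1}\Delta(s)$ is continuous in $\delta$. It exceeds $1$ at $\delta=12$ and is nonpositive at $\delta=14$. Choose $\delta$ so that $m=0.01\,\varepsilon$. Then $\Delta(s'')>0$ for some $s''\ge s_1$. On the other hand, $\varphi^*(s_1)\le\Delta(s_1)\le m$ and $s'+Y\ge s_1$, so
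\[
\Delta(s')\le(m-0.05\,\varepsilon)+m<0. \qedhere
\]
\end{proof}

\begin{rem}
Optimal policies in this example never use an action above $10$. Lowering $H$ concavely beyond that point gives the same conclusion with a finite $t_0$.
\end{rem}

\section{Solution under Poisson Arrivals}\label{sec:poisson}

In this section, we compute $\theta$ and $c$ when $X$ is exponential with rate $\lambda$ and $H$ is differentiable. Then $\hat H$ is differentiable too, by monotone convergence of difference quotients. Put $\nu=\lambda(1-\beta)$, and for $c<\hat c$ define
\begin{align*}
N_c(a)&=\hat H(a\wedge c)-\lambda^{-1}\hat H'(c)\,e^{-\lambda(c-a)^+},\\
\Gamma_c(s)&=\max\{\hat H(s),\ N_c(s-\delta)-(1-\beta)K\},\\
\Psi(c)&=\beta\lambda^2\int_c^\infty e^{-\nu s}\,[N_c(c)-\Gamma_c(s)]\,ds-e^{-\nu c}\hat H'(c).
\end{align*}

\begin{thm}\label{thm:poisson}
Suppose that Assumption~\ref{asm} holds, arrivals are Poisson with rate $\lambda$, and $H$ is differentiable. Then $\beta$ is the unique root in $(0,1)$ of $\beta=\gamma e^{-\lambda h_0(1-\beta)}$. The function $\Psi$ is strictly increasing on $(-\infty,\hat c)$ and has exactly one zero $c$ there. The policy $\mu_{\theta,c}$ is optimal for
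\[
\theta=\max\{s:\ \hat H(s)+(1-\beta)K\ge N_c(s-\delta)\}.
\]
\end{thm}

\begin{proof}
By lack of memory, $P_+$ has density $\beta\lambda e^{-\lambda x}$ with $\beta>0$. It fixes the function $e^{\nu a}$. By \eqref{eq:wh}, so does $P$, which gives $\gamma e^{-\nu h_0}=\beta$. The function $x\mapsto\gamma e^{-\lambda h_0(1-x)}-x$ is convex, positive at $0$ and negative at $1$, so this root is unique.

Condition (ii) holds. Let $c$ maximize $J$, and use the notation of Proposition~\ref{prp:convex}. For $a\le c$, we have $P_+D(a)=d_0e^{\lambda(a-c)}$, where $d_0=P_+D(c)$. Here $d_0>0$, because $D=K$ at large states. The derivative of $P_+V$ is $\lambda(P_+V-\beta V)$, which equals $-\lambda d_0$ at $c$. So $J'(c)=0$ gives $\hat H'(c)=\lambda d_0>0$. Hence $c<\hat c$, and $N=N_c$ by \eqref{eq:N}. The formula for $\theta$ follows from Proposition~\ref{prp:convex}.

By Lemma~\ref{lmm:stop}(b), $V-P_+V=\Gamma_c$, and $\Gamma_c(c)=\hat H(c)$. The kernel $\sum_{j\ge1}P_+^j$ has density $\beta\lambda e^{-\nu x}$. Therefore
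\[
\frac{N_c(c)}{1-\beta}=V(c)=\hat H(c)+\beta\lambda\int_c^\infty e^{-\nu(s-c)}\Gamma_c(s)\,ds .
\]
Since $\hat H(c)-N_c(c)=\hat H'(c)/\lambda$, this is the equation $\Psi(c)=0$.

It remains to prove monotonicity, so let $c<\hat c$ vary. The derivative of $N_c$ at $a$ is $\hat H'(a)-\hat H'(c)e^{\lambda(a-c)}$ for $a<c$, and zero otherwise. It is nonnegative, and nondecreasing in $c$. Its integral over $(a,\infty)$ is $N_c(c)-N_c(a)$, which is therefore nondecreasing in $c$. So is $N_c(c)=\hat H(c)-\hat H'(c)/\lambda$.

It follows that $N_c(c)-\Gamma_c(s)$ is nondecreasing in $c$ for each $s$. It is also negative for $c\le s\le\hat c$, so raising the lower limit of the integral in $\Psi$ can only increase it. Finally, $e^{-\nu c}\hat H'(c)$ is strictly decreasing. Thus $\Psi$ is strictly increasing.
\end{proof}

Both $c$ and $\theta$ can therefore be found by bracketing and bisection. This avoids the dependence on an initial guess reported in \cite{xsj}.

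\section{Concluding Remarks}\label{sec:end}

We extended the threshold theorem of \cite{xsj} to positive headways within and between platoons. Under Assumption~\ref{asm}, the threshold structure persists for any renewal process when the gap satisfies condition (i). It persists for all gaps, rewards and discount factors exactly when the inter-arrival time has a convex density beyond $h_0$. With inventory level $-s$, demand $Y$ and minimum order quantity $\delta$, the same statements apply to discounted inventory control with a fixed ordering cost.

Several questions remain. We have not characterized the admissible arrival laws for one fixed discount factor, nor the laws for which the merging decision alone has a threshold. The average-reward criterion, limits on platoon size and networks of junctions are also left open.

\begin{thebibliography}{99}
\bibitem{baz} A. K. Bhoopalam, N. Agatz, and R. Zuidwijk, ``Planning of truck platoons: A literature review and directions for future research,'' \emph{Transportation Research Part B}, vol. 107, 2018.
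\bibitem{xsj} X. Xiong, J. Sha, and L. Jin, ``Optimizing coordinated vehicle platooning: An analytical approach based on stochastic dynamic programming,'' arXiv:2003.13067, 2020.
\bibitem{xwsj} X. Xiong, M. Wang, D. Sun, and L. Jin, ``An approximate dynamic programming approach to vehicle platooning coordination in networks,'' arXiv:2308.03966, 2023.
\bibitem{scarf} H. Scarf, ``The optimality of $(S,s)$ policies in the dynamic inventory problem,'' in \emph{Mathematical Methods in the Social Sciences}. Stanford University Press, 1960.
\bibitem{igle} D. L. Iglehart, ``Optimality of $(s,S)$ policies in the infinite horizon dynamic inventory problem,'' \emph{Management Science}, vol. 9, 1963.
\bibitem{vein} A. F. Veinott, Jr., ``On the optimality of $(s,S)$ inventory policies: New conditions and a new proof,'' \emph{SIAM Journal on Applied Mathematics}, vol. 14, 1966.
\bibitem{zk} Y. Zhao and M. N. Katehakis, ``On the structure of optimal ordering policies for stochastic inventory systems with minimum order quantity,'' \emph{Probability in the Engineering and Informational Sciences}, vol. 20, 2006.
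\bibitem{zzk} B. Zhou, Y. Zhao, and M. N. Katehakis, ``Effective control policies for stochastic inventory systems with a minimum order quantity and linear costs,'' \emph{International Journal of Production Economics}, vol. 106, 2007.
\bibitem{pjn} S. Perera, G. Janakiraman, and S.-C. Niu, ``Optimality of $(s,S)$ inventory policies under renewal demand and general cost structures,'' \emph{Production and Operations Management}, vol. 27, 2018.
\bibitem{xyz} F. Xu, D. Yao, and H. Zhang, ``Impulse control with discontinuous setup costs: Discounted cost criterion,'' arXiv:1911.05308, 2019.
\bibitem{port} E. L. Porteus, ``On the optimality of generalized $(s,S)$ policies,'' \emph{Management Science}, vol. 17, 1971.
\bibitem{rct} R. Rossi, Z. Chen, and S. A. Tarim, ``On the stochastic inventory problem under order capacity constraints,'' \emph{European Journal of Operational Research}, vol. 312, 2024.
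\bibitem{crs} Y. S. Chow, H. Robbins, and D. Siegmund, \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, 1971.
\bibitem{ns} A. Novikov and A. Shiryaev, ``On a solution of the optimal stopping problem for processes with independent increments,'' \emph{Stochastics}, vol. 79, 2007.
\bibitem{cs} S. Christensen and T. Sohr, ``A solution technique for L\'evy driven long term average impulse control problems,'' arXiv:1909.10182, 2019.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{cowan} R. J. Cowan, ``Useful headway models,'' \emph{Transportation Research}, vol. 9, 1975.
\end{thebibliography}

\end{document}
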